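# STABLE INTEGRATION OF SUBDIFFERENTIALS AND ITS EXACT RATE FOR DIFFERENCES OF LIPSCHITZ CONVEX FUNCTIONS ON $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Zlateva proved that the difference of a semi-convex function and a locally Lipschitz regular function is determined by its subdifferential. We show that, under a normalization and a local lower bound, this is stable with respect to errors in both the point and the subgradient. For differences of Lipschitz convex functions we find the size of the error. On an infinite-dimensional $L_p$, $1\le p<\infty$, the Goldstein $\varepsilon$-subdifferential determines such a function on bounded sets up to a constant and an error of order $\varepsilon^{r/(r+1)}$, where $r=\min\{p,2\}$. This order is optimal, and no infinite-dimensional Banach space admits an order better than $\varepsilon^{2/3}$.

*Mathematics Subject Classification:* Primary 49J52; Secondary 46B20, 49J45.

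*Key words:* subdifferential, integrability, stability, uniform smoothness.

**1. Introduction.** A proper lower semicontinuous function $f$ on a Banach space is called integrable if every such function $u$ with $\partial u\subset\partial f$ differs from $f$ by a constant. This paper studies what remains of that conclusion when the inclusion holds only approximately.

Convex functions are integrable by Rockafellar's theorem [15]. Ivanov and Zlateva ([10], Theorem 5.2) proved the same for $f=v-g$, where $v$ is semi-convex and $g$ is locally Lipschitz and regular. Other classes of functions determined by their subdifferentials are treated in [3], [9], [12], [16], [18].

Thibault and Zagrodny [16], [17] allowed an error in the subgradient. For convex $f$, and for some wider classes, they showed that $\partial u\subset\partial f+\delta B_{X^*}$ makes $u-f$ $\delta$-Lipschitz on the domain. Errors in the point occur in Attouch's theorem and its extensions, see [1], [13], which concern convergence of convex or primal lower nice functions. Daniilidis and Drusvyatskiy [5] estimate the difference of two convex functions through their slopes, compared at the same points.

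For Lipschitz $f$ we consider the inclusion
$$\partial u(x)\subset\partial_\varepsilon f(x)+\delta B_{X^*},\tag{1.1}$$
where $\partial_\varepsilon f(x)$ is Goldstein's subdifferential [8]. Thus subgradients may be taken anywhere within distance $\varepsilon$ of $x$, and may then be averaged. No convexity or regularity of $u$ is assumed. We know of no earlier sharp estimate under (1.1) with $\varepsilon>0$.

In Section 2 we prove a stability theorem for the whole class of Ivanov and Zlateva. Their theorem is its special case for constant sequences. When $v$ and $g$ are Lipschitz and semi-convex we also give an explicit estimate. For convex $v$ and $g$ it has order $\delta+\varepsilon^{1/2}$ in every Banach space.

Section 3 contains the main estimate. If the norm has modulus of smoothness of power type $p\in(1,2]$, and $v,g$ are Lipschitz and convex, the order improves to $\delta+\varepsilon^{p/(p+1)}$. The proof replaces integration along a segment by integration along a path selected with the help of a martingale.

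In Section 4 we show that these exponents are exact on infinite-dimensional $L_p$ spaces, $1\le p<\infty$, and that no infinite-dimensional space does better than Hilbert space. These lower bounds refer to the convexified inclusion (1.1). Numerical constants are not optimized.

**Notations.** $X$ is a real Banach space with closed unit ball $B_X$ and unit sphere $S_X$. We write $\partial$ for the Clarke–Rockafellar subdifferential, whose calculus is taken from [4]. For locally Lipschitz $f$,
$$\partial_\varepsilon f(x)=\overline{\mathrm{co}}^{\,w^*}\,\partial f(x+\varepsilon B_X).$$
The slope of a continuous affine function $\ell$ is denoted by $\ell'$. For a function $\psi$ on $\mathbb R$, we write $a\in\partial^P\psi(t)$ if $\psi(t)$ is finite and $\psi(t+s)\ge\psi(t)+as-cs^2$ for some $c$ and all small $s$.

Let $\varphi:X\to\mathbb R$ be continuous, convex and even, with $\varphi(0)=0$ and zero Gâteaux derivative at $0$. As in [10], a proper lower semicontinuous $v$ is *semi-convex*, written $v\in\mathcal C_\varphi$, if
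$$\langle\xi-\zeta,x-y\rangle\ge-\varphi(x-y)\quad\text{whenever }\xi\in\partial v(x),\ \zeta\in\partial v(y).$$
We shall use the following facts.

**Theorem 1.1** ([10], Corollary 3.4, Theorem 3.9, Lemma 5.3). *Let $v\in\mathcal C_\varphi$.*

a) *If $\xi\in\partial v(x)$, then $v(y)\ge v(x)+\langle\xi,y-x\rangle-\varphi(y-x)$ for all $y$.*

b) *The restriction of $v$ to a line meeting $\operatorname{dom}v$ is semi-convex.*

c) *Let $X=\mathbb R$, let $g$ be locally Lipschitz and regular, and let $\psi$ be proper and lower semicontinuous. If $\partial^P\psi\subset\partial v-\partial g$, then $\psi=v-g+c$ for some $c\in\mathbb R$.*

If $f$ is Lipschitz and a lower semicontinuous $u$ satisfies (1.1) on an open convex set meeting $\operatorname{dom}u$, then $u$ is Lipschitz on that set. This follows from Zagrodny's mean value theorem, see [16], and will be used without further comment.

**2. Stability.** The lower and upper epi-limits of a sequence $(u_n)$ at $x$ are
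$$\sup_{r>0}\liminf_{n}\inf_{x+rB_X}u_n,\qquad \sup_{r>0}\limsup_{n}\inf_{x+rB_X}u_n.$$
The sequence epi-converges if they coincide everywhere.

**Theorem 2.1.** *Let $f=v-g$, where $v\in\mathcal C_\varphi$ and $g:X\to\mathbb R$ is locally Lipschitz and regular. Let $u_n$ be proper and lower semicontinuous, let $0\le\varepsilon_n\to0$, and suppose that*
$$\partial u_n(x)\subset\partial v(x+\varepsilon_nB_X)-\partial_{\varepsilon_n}g(x)+\varepsilon_nB_{X^*},\quad\forall x\in X.\tag{2.1}$$
*Assume that the lower epi-limit is nowhere $-\infty$, and that at one point the two epi-limits are equal and finite. Then $(u_n)$ epi-converges to $f+c$ for some $c\in\mathbb R$.*

Since $\partial f\subset\partial v-\partial g$, condition (2.1) holds whenever $\partial u_n(x)\subset\partial f(x+\varepsilon_nB_X)+\varepsilon_nB_{X^*}$. The two assumptions on the epi-limits are necessary for the conclusion. For $u_n=u$ they hold automatically, and $\varepsilon_n=0$ then gives Theorem 5.2 of [10].

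P r o o f. We adapt the penalization used in Section 2 of [10]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put
$$\bar u(x)=\sup_{r>0}\lim_{\mathcal U}\inf_{x+rB_X}u_n.$$
This function is lower semicontinuous. It lies between the two epi-limits, so it is proper.

Consider a line $z+\mathbb Rh$, $h\in S_X$, meeting $\operatorname{dom}v$. Let $\psi,v_0,g_0$ be the functions $t\mapsto\bar u(z+th)$, $v(z+th)$, $g(z+th)$. We claim that
$$\partial^P\psi\subset\partial v_0-\partial g_0.\tag{2.2}$$
By translation it suffices to take $z=0$ and $a\in\partial^P\psi(0)$.

Choose $s\in S_{X^*}$ with $s(h)=1$ and put $d(x)=\|x-s(x)h\|$. There are $r,\Lambda>0$ such that the $u_n$, for large $n$, have a common lower bound on $rB_X$, and the convex function $\Psi=-as+\Lambda s^2$ satisfies
$$(\bar u+\Psi)(th)\ge\bar u(0)+t^2,\qquad |t|\le r.$$

Fix a small $\gamma>0$. By compactness of $[-rh,rh]$ there is $\rho>0$ such that, for all $n$ in a member of $\mathcal U$, we have $u_n+\Psi\ge\bar u(0)+s^2-\gamma$ on $rB_X\cap\{d\le\rho\}$. Hence there is $K\ge1$ such that
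$$u_n+\Psi+Kd\ge\bar u(0)+s^2-\gamma\ \text{ on }rB_X,\qquad
\inf_{rB_X}(u_n+\Psi+2Kd)<\bar u(0)+\gamma$$
for infinitely many $n$.

For such $n$, Ekeland's principle gives $x\in rB_X$ at which $u_n+\Psi+2Kd$ is less than $\bar u(0)+\gamma$, and which minimizes $u_n+\Psi+2Kd+\gamma\|\cdot-x\|$ on $rB_X$. Then $s(x)^2+Kd(x)<2\gamma$, so $x$ is an interior point. The sum rule yields
$$\xi=(a-2\Lambda s(x))s-2Kj+\gamma b^*\in\partial u_n(x),\qquad j\in\partial d(x),\quad b^*\in B_{X^*}.$$
Here $\|j\|\le2$, $\langle j,h\rangle=0$ and $\langle j,x\rangle=d(x)$. Thus $\|x\|$, $\langle\xi,h\rangle-a$ and $\langle\xi,x\rangle$ are $O(\sqrt\gamma)$. Also, $\|\xi\|$ has a bound independent of $n$, so we may take $n$ with $\varepsilon_n(1+\|\xi\|)<\gamma$.

Let $\gamma\to0$, apply (2.1), and use the local boundedness of $\partial g$. After passing to a subsequence, we obtain $x_i\to0$, $\zeta_i\in\partial v(x_i)$ and $b\in\mathbb R$ with
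$$\langle\zeta_i,x_i\rangle\to0,\qquad\langle\zeta_i,h\rangle\to a+b,\qquad-g^\circ(0;-h)\le b\le g^\circ(0;h).$$
The last inequalities follow from the upper semicontinuity of $g^\circ(\cdot\,;\pm h)$. Since $g$ is regular, $g_0$ is regular and $b\in\partial g_0(0)$. Passing to the limit in Theorem 1.1 a) gives
$$v_0(t)\ge v_0(0)+(a+b)t-\varphi(th),\qquad t\in\mathbb R.$$
As $v_0$ is proper, $v_0(0)$ is finite and $a+b\in\partial v_0(0)$. This proves (2.2).

Apply Theorem 1.1 b), c) to the lines joining points of $\operatorname{dom}\bar u$ to points of $\operatorname{dom}v$. It follows that $\bar u=f+c$ on $X$. Evaluation at the point where the epi-limits agree shows that $c$ does not depend on $\mathcal U$.

If the lower epi-limit at some $x$ were less than $f(x)+c$, there would be $n_i\uparrow\infty$ and $x_i\to x$ with $\lim u_{n_i}(x_i)<f(x)+c$. A free ultrafilter containing $\{n_i\}$ gives a contradiction. If the upper epi-limit were greater than $f(x)+c$, then $\inf_{x+rB_X}u_n\ge\alpha>f(x)+c$ for some $r,\alpha$ and infinitely many $n$. This is excluded in the same way. $\square$

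For Lipschitz semi-convex functions, integration along a segment gives a rate.

**Proposition 2.2.** *Let $f=v-g$, where $v,g\in\mathcal C_\varphi$ are $L$-Lipschitz on $X$. Let a lower semicontinuous $u:X\to\mathbb R\cup\{+\infty\}$ satisfy (1.1) on an open convex set $\Omega$ meeting $\operatorname{dom}u$, and put $w=u-f$. If $x$ and $y=x+Dh$ belong to $\Omega$, where $D\ge0$ and $h\in S_X$, then for every $\tau>0$*
$$|w(y)-w(x)|\le2L\tau+D\Big(\delta+\frac{2\varphi(\tau h)+4L\varepsilon}{\tau}\Big).$$
*In particular, if $v$ and $g$ are convex, then*
$$|w(y)-w(x)|\le\delta D+6L\sqrt{\varepsilon D}.\tag{2.3}$$

P r o o f. Put $x_t=x+th$. By Theorem 1.1 a), every $\zeta\in\partial f(z)$ with $\|z-x_t\|\le\varepsilon$ satisfies
$$\tau\langle\zeta,h\rangle\le v(x_{t+\tau})-v(x_t)+g(x_{t-\tau})-g(x_t)+4L\varepsilon+2\varphi(\tau h).$$
This inequality extends to all $\zeta\in\partial_\varepsilon f(x_t)$. Therefore its right-hand side, increased by $\tau\delta$, bounds $\tau\frac{d}{dt}u(x_t)$ almost everywhere.

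Integrate over $[0,D]$. The mean of an $L$-Lipschitz function on an interval of length $\tau$ is within $L\tau/2$ of either endpoint value, so we get the stated bound for $w(y)-w(x)$. Then interchange $x$ and $y$. For (2.3), take $\varphi=0$ and minimize over $\tau$. $\square$

**3. Uniformly smooth spaces.** In this section the modulus of smoothness of $X$ is $O(t^p)$, where $1<p\le2$, and $q=p/(p-1)$.

**Theorem 3.1.** *Let $f=v-g$, where $v,g:X\to\mathbb R$ are convex and $L$-Lipschitz. Let a lower semicontinuous $u:X\to\mathbb R\cup\{+\infty\}$ satisfy (1.1) on an open convex set $\Omega$ meeting $\operatorname{dom}u$, and put $w=u-f$. If $D=\|x-y\|$ and $y+2DB_X\subset\Omega$, then*
$$|w(y)-w(x)|\le4\delta D+CL\,\varepsilon^{\frac p{p+1}}D^{\frac1{p+1}},$$
*where $C$ depends only on $p$ and on the constant in the modulus of smoothness.*

We note some consequences before giving the proof.

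The exponent is $p/(p+1)$ on $L_p$ for $1<p\le2$, and $2/3$ on $L_p$ for $2\le p<\infty$. By Pisier's renorming theorem [14], on every superreflexive space the estimate holds for $\Omega=X$, with other constants and some exponent greater than $1/2$.

It is enough that $v$ and $g$ be convex and Lipschitz on $\Omega+\varepsilon B_X$, since they then have convex Lipschitz extensions. On a Hilbert space, the exponent $2/3$ therefore also holds locally for continuous $v,g\in\mathcal C_\varphi$ with $\varphi=c\|\cdot\|^2$. One adds $\varphi/2$ to both functions.

We turn to the proof. Put $\psi=v+g$ and let $\mathcal A$ be the set of continuous affine minorants of $\psi$. For $\ell\in\mathcal A$ define the nonnegative convex function
$$T_\ell(z)=\sup_{z+\varepsilon B_X}(\psi-\ell)=\sup_{m\in\mathcal A}\big\{(m-\ell)(z)+\varepsilon\|m'-\ell'\|\big\}.$$

**Lemma 3.2.** *If $[a,a+h]\subset\Omega$ and $\ell\in\mathcal A$, then*
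$$|w(a+h)-w(a)|\le12\max\{T_\ell(a-h/3),\,T_\ell(a+2h)\}+\delta\|h\|.$$

P r o o f. Denote the maximum by $T$. By the sandwich theorem, $\ell=\ell_1+\ell_2$ with continuous affine $\ell_1\le v$ and $\ell_2\le g$. Both $v-\ell_1$ and $g-\ell_2$ take values in $[0,T]$ on $[a-h/3,a+2h]+\varepsilon B_X$.

At points of $[a,a+h]+\varepsilon B_X$, apply the subgradient inequalities for $v$ and $g$ with increments $\pm h/3$. We obtain
$$|\langle\zeta-\ell_1'+\ell_2',h\rangle|\le6T\qquad\text{for }z\in[a,a+h],\ \zeta\in\partial_\varepsilon f(z).$$
Now apply Lebourg's mean value theorem to $u$ and to $f$. $\square$

The next lemma provides a chain along which the quantities $T_\ell$ have a small sum.

**Lemma 3.3.** *There is $\lambda\in(0,1]$, depending only on $p$ and the smoothness constant, with the following property. Let $\psi$ be $1$-Lipschitz, $x\in X$, $\theta\in S_X$, $N\in\mathbb N$, $\tau=1/N$, and*
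$$\varepsilon^p\le\lambda^{p-1}\tau^{p+1}.\tag{3.1}$$
*Then there are $a_0=x,a_1,\dots,a_N\in X$ and $\ell_0,\dots,\ell_N\in\mathcal A$ such that, with $z_k=2a_{k+1}-a_k$ and $e_k=z_k-a_k-2\tau\theta$,*
$$\sum_{k=0}^NT_{\ell_k}(a_k)+\sum_{k<N}T_{\ell_k}(z_k)\le220\tau,\qquad\sum_{k<N}\|e_k\|^2\le\tau,\tag{3.2}$$
*and $T_{\ell_k}\le2T_{\ell_{k+1}}$ on $X$ for $k<N$.*

We first deduce the theorem and then prove the lemma.

P r o o f o f T h e o r e m 3.1. We may assume $L,D,\varepsilon>0$. It suffices to find $x'$ with
$$\|x'-y\|\le D/2,\qquad|w(x')-w(x)|\le2\delta D+C'L\varepsilon^{\frac p{p+1}}D^{\frac1{p+1}}.\tag{3.3}$$
Indeed, we may then repeat the step from $x'$, sum two geometric series, and use the continuity of $w$.

Rescale so that $D=1$ and $L=1/2$. If $\varepsilon^p>\lambda^{p-1}$, then (2.3) gives (3.3) with $x'=y$. Otherwise take the largest $N$ satisfying (3.1). Then $\tau\le C''\varepsilon^{p/(p+1)}$ and $\varepsilon\le\tau^{3/2}$.

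Apply Lemma 3.3 with $\theta=y-x$. We have $a_{k+1}-a_k=\tau\theta+e_k/2$ and $\sum\|e_k\|\le1$. Thus all $a_k$ lie in $y+\frac32B_X$, and
$$\|a_N-y\|\le\tfrac12,\qquad\sum_{k<N}\|a_{k+1}-a_k\|\le\tfrac32,\qquad\|a_{k+1}-a_k\|\le\tfrac32\sqrt\tau.$$

Lemma 3.2 needs control beyond both ends of each segment. To obtain it, we average the chain backwards:
$$\gamma_N=a_N,\qquad\gamma_k=\tfrac34a_k+\tfrac14\gamma_{k+1}.$$
Put $h_k=\gamma_{k+1}-\gamma_k$ for $k<N$, $h_N=0$, and $b_k=\gamma_k+2h_k$. Then $b_N=a_N$, and for $k<N$
$$\gamma_k-h_k/3=a_k,\qquad h_k=\tfrac34(a_{k+1}-a_k)+\tfrac14h_{k+1},\qquad b_k=\tfrac34z_k+\tfrac14b_{k+1}.$$
The first two identities give $\sum\|h_k\|\le3/2$ and $\|\gamma_0-x\|\le\sqrt\tau/2$. The third, together with $T_{\ell_k}\le2T_{\ell_{k+1}}$, gives
$$T_{\ell_k}(b_k)\le\tfrac34T_{\ell_k}(z_k)+\tfrac12T_{\ell_{k+1}}(b_{k+1}).$$
Consequently
$$\sum_{k<N}T_{\ell_k}(b_k)\le\tfrac32\sum_{k<N}T_{\ell_k}(z_k)+T_{\ell_N}(a_N).$$

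By Lemma 3.2 and (3.2),
$$|w(a_N)-w(\gamma_0)|\le12\sum_{k<N}\big(T_{\ell_k}(a_k)+T_{\ell_k}(b_k)\big)+\tfrac32\delta\le3960\tau+\tfrac32\delta.$$
Finally, (2.3) gives
$$|w(\gamma_0)-w(x)|\le\tfrac12\delta+3(\varepsilon\sqrt\tau)^{1/2}\le\tfrac12\delta+3\tau.$$
So (3.3) holds with $x'=a_N$. $\square$

In the remaining proof, the averaging of affine minorants resembles aggregation in bundle methods [11]. The estimate of the increments of their slopes is Pisier's martingale argument [14], with a drift term.

P r o o f o f L e m m a 3.3. The space $X$ is reflexive, and there is $c>0$ such that
$$\|\xi\|^q+\|\xi+\zeta\|^q\ge2\|\xi+\zeta/2\|^q+c\|\zeta\|^q,\qquad\xi,\zeta\in X^*,$$
see [2]. If $j(\xi)\in X$ is a subgradient of $\|\cdot\|^q/q$ at $\xi$, it follows that
$$\|\xi+\zeta\|^q\ge\|\xi\|^q+q\langle\zeta,j(\xi)\rangle+c\|\zeta\|^q,\qquad\|j(\xi)\|=\|\xi\|^{q-1}.\tag{3.4}$$
Put $C_0=\max\{1,q2^q/c\}$, $A=440$ and $\lambda=(C_0\sqrt{2A})^{-1}$.

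All members of $\mathcal A$ have slopes in $B_{X^*}$. By Young's inequality and (3.1),
$$\varepsilon t\le\lambda\tau t^q+\tau^2,\qquad t\ge0.\tag{3.5}$$
Hence $T_\ell\le F_\ell+\tau^2$, where
$$F_\ell(z)=\sup_{m\in\mathcal A}\big\{(m-\ell)(z)+\lambda\tau\|m'-\ell'\|^q\big\}.$$

*One step.* Fix $a\in X$ and $\ell\in\mathcal A$, and put $\bar a=a+2\tau\theta$. Consider
$$\mathbb E\big[(m-\ell)(z)+\lambda\tau\|m'-\ell'\|^q\big]+\tfrac A2\|z-\bar a\|^2$$
as a function of $z\in\bar a+(2/A)B_X$ and of a finitely supported probability distribution of $m\in\mathcal A$. It is affine in the distribution. In $z$ it is convex and weakly lower semicontinuous, on a weakly compact ball. Thus the minimax theorem [7] applies.

For a fixed distribution, put $\mu=\mathbb Em'-\ell'$. Since $\|\mu\|\le2$, the minimum over $z$ equals the value at $\bar a$ minus $\|\mu\|^2/(2A)$. We can therefore choose a point $z$ and a distribution such that
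$$F_\ell(z)+Q\le\mathbb E(m-\ell)(a)+2\tau\langle\mu,\theta\rangle+K,\tag{3.6}$$
where
$$e=z-\bar a,\qquad Q=\frac A2\|e\|^2+\frac{\|\mu\|^2}{2A},\qquad K=\lambda\tau\,\mathbb E\|m'-\ell'\|^q+\tau^2.$$
As $-\langle\mu,e\rangle\le Q$ and $(m-\ell)(a)\le T_\ell(a)$, inequality (3.6) implies
$$F_\ell(z)\le\mathbb E(m-\ell)(z)+K,\tag{3.7}$$
$$T_\ell(z)\le T_\ell(a)+2\tau\langle\mu,\theta\rangle+2K.\tag{3.8}$$

Define $a^+=(a+z)/2$ and the random minorant $\ell^+=(\ell+m)/2$. Since $\psi-\ell^+\ge(\psi-\ell)/2$, we have $T_\ell\le2T_{\ell^+}$. By convexity of $T_\ell$,
$$T_{\ell^+}(a^+)\le\tfrac12T_\ell(a)+\tfrac12\big(F_\ell(z)+\tau^2\big)-\tfrac12(m-\ell)(a^+)+\tfrac\varepsilon2\|m'-\ell'\|.$$
Averaging (3.6) and (3.7) gives
$$\mathbb E(m-\ell)(a^+)\ge F_\ell(z)+\tfrac12Q-\tau\langle\mu,\theta\rangle-K.$$
Also $\varepsilon\,\mathbb E\|m'-\ell'\|\le K$ by (3.5). The terms $F_\ell(z)$ cancel, and we arrive at
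$$\mathbb ET_{\ell^+}(a^+)\le\tfrac12T_\ell(a)-\tfrac14Q+\tfrac\tau2\langle\mu,\theta\rangle+\tfrac32K.\tag{3.9}$$

*Iteration.* Start from $a_0=x$ and an affine function $\ell_0$ supporting $\psi$ at $x$. Then $T_{\ell_0}(a_0)\le2\varepsilon\le2\tau$. Perform the above step $N$ times, each time conditionally on the preceding ones. The resulting probability space is finite. Index the quantities of the step from $(a_k,\ell_k)$ by $k$, and put
$$\mathbf T=\sum_{k=0}^N\mathbb ET_{\ell_k}(a_k),\qquad\mathbf Q=\sum_{k<N}\mathbb EQ_k,\qquad\mathbf K=\sum_{k<N}\mathbb EK_k.$$
The vector $\sum\mathbb E\mu_k=2\,\mathbb E(\ell_N'-\ell_0')$ has norm at most $4$. Summing (3.9) therefore gives
$$2\mathbf T+\mathbf Q\le16\tau+6\mathbf K.\tag{3.10}$$

Apply (3.4) with $\xi=\ell_k'$ and $\zeta=(m_k'-\ell_k')/2$, take expectations and sum. By the Cauchy–Schwarz inequality,
$$\sum_{k<N}\mathbb E\|m_k'-\ell_k'\|^q\le C_0\Big(1+\sum_{k<N}\mathbb E\|\mu_k\|\Big)\le C_0\big(1+\sqrt{2A\mathbf Q/\tau}\big).$$
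The choice of $\lambda$ now yields $\mathbf K\le2\tau+\sqrt{\tau\mathbf Q}$. Together with (3.10), this gives successively
$$\mathbf Q\le100\tau,\qquad\mathbf K\le12\tau,\qquad\mathbf T\le44\tau.$$
By (3.8), $\sum_{k<N}\mathbb ET_{\ell_k}(z_k)\le76\tau$. Hence
$$\mathbb E\Big[\sum_{k=0}^NT_{\ell_k}(a_k)+\sum_{k<N}T_{\ell_k}(z_k)+220\sum_{k<N}\|e_k\|^2\Big]\le220\tau.$$
All terms are nonnegative, so some realization satisfies (3.2). $\square$

**4. Optimality.** We show that the exponents cannot be improved even when $\delta=0$.

**Definition 4.1.** *Let $\sigma_X(\varepsilon)$ be the supremum of $|(u-f)(x)-(u-f)(0)|$ over all $x\in B_X$, all differences $f$ of two convex $1$-Lipschitz functions on $X$, and all Lipschitz $u$ with $\partial u\subset\partial_\varepsilon f$ on $X$.*

The lower bounds come from a single example. Below, $e_1,\dots,e_n$ are the coordinate vectors and $\mathbf 1=(1,\dots,1)$.

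**Lemma 4.2.** *For each $n$ there are convex piecewise affine functions $v,g$ on $\mathbb R^n$, with subgradients in $[0,7]^n$, and a Lipschitz function $u$ such that $f=v-g$ satisfies*
$$0\le f\le200,\qquad u(0)=0,\qquad u\big((7n+2101)\mathbf 1\big)=7n,$$
$$\partial u(y)\subset\mathrm{co}\bigcup\{\partial f(y'):\|y'-y\|_1\le2500\},\qquad\forall y\in\mathbb R^n.\tag{4.1}$$

P r o o f. Call the pairs $(i,j)$, $1\le i\le n$, $1\le j\le7$, *items*. At $y$, the item $(i,j)$ has value $y_i-300j$. For a set $A$ of items put
$$V_A(y)=\sum_{(i,j)\in A}(y_i-300j)-\tfrac12|A|(|A|+1).$$

Let $\theta_1(l)$ and $\theta_2(l)$ be the remainders of $l$ and $l+100$ modulo $200$, and let $\theta_3=0$. Let $a_i$ be the number of items of $A$ with first index $i$. If $1\le a_i\le6$ for some $i$, take the least such $i$ and put $\eta(A)=\theta_{\lceil a_i/2\rceil}(|A|)$. Otherwise put $\eta(A)=0$. Define
$$g=\max_AV_A,\qquad v=\max_A\big(V_A+\eta(A)\big),\qquad u(y)=g(y+\mathbf 1)-g(y).$$
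The assertions about subgradients and about the range of $f$ are immediate.

*The function $u$.* Let $s_1\ge\dots\ge s_{7n}$ be the values of the items, put $s_{7n+1}=-\infty$, and let $k=\#\{l:s_l>l\}$. Then $g(y)=\sum_l(s_l-l)_+$, whence
$$u(y)=\max\{k,s_{k+1}\}\in[k,k+1].\tag{4.2}$$
This gives the two stated values of $u$. Changing the value of one item changes $k$ by at most $1$. Thus *changing two coordinates of $y$ changes $u$ by at most $15$*.

Let $E(y)$ be the set of indices $i$ having an item of value $u(y)$. We claim that
$$\{e_i:i\in E(y)\}\subset\partial u(y)\subset\mathrm{co}\big(\{0\}\cup\{e_i:i\in E(y)\}\big).\tag{4.3}$$
The second inclusion holds because, by (4.2), $u$ is a continuous selection from finitely many constants and item values.

For the first inclusion, put $t=u(y)$. Let $\alpha$ and $\beta$ be the numbers of items of value $>t$ and $\ge t$, respectively. Then $\alpha\le t\le\beta$. If $(i,j)$ has value $t$, then $\alpha<\beta$, so there is an integer $l$ with $\alpha\le l<\beta$ and $l\le t\le l+1$. Items of equal value belong to different coordinates. Hence an arbitrarily small change of $y$ makes $(i,j)$ the unique item of rank $l+1$, with value in $(l,l+1)$. Near such a point $u=y_i-300j$. This proves (4.3).

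*Almost optimal sets.* Call $A$ *admissible* at $y$ if $V_A(y)\ge g(y)-200$. The maximum defining $v(y)$ is attained at an admissible set. So is $g(y+\mathbf 1)=\max_A(V_A(y)+|A|)$, by (4.2).

Let $A^*$ consist of the $k$ largest items and let $l=|A|$. With $t=u(y)$,
$$g(y)-V_A(y)=\sum_{(i,j)\in A\triangle A^*}|y_i-300j-t|+(l-k)\Big(\frac{l+k+1}2-t\Big).$$
The last term is at least $\frac12|l-k|(|l-k|-1)$. Therefore an admissible set contains all items of value greater than $t+200$, contains no item of value less than $t-200$, and satisfies $\big||A|-t\big|\le21$.

*Proof of (4.1).* Fix $y$ and $t=u(y)$. Call $i$ *critical* if $t\le y_i\le t+2400$. Every index in $E(y)$ is critical. The items of a noncritical index either all have values above $t+300$ or all have values below $t-300$.

If there is no critical index, then $\eta$ vanishes on the admissible sets at all points near $y$. Hence $f=0$ near $y$, while $\partial u(y)=\{0\}$, and (4.1) holds.

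Otherwise let $i_0$ be the least critical index. For $r\in\{1,2,3\}$, say that $y'$ has *type $r$* if it differs from $y$ only at $i_0$ and at most one other critical index, and
$$|y'_{i_0}-600r-t|\le20.$$
At all points near such $y'$, the value of $u$ is within $16$ of $t$. Every admissible set there has $a_i\in\{0,7\}$ for $i<i_0$, and $a_{i_0}\in\{2r-1,2r\}$. Thus it satisfies
$$\eta(A)=\theta_r(|A|),\qquad\big||A|-t\big|\le37.$$

In particular, $f=0$ near any point of type $3$. Replacing $y_{i_0}$ by $t+1800$ shows that $0$ belongs to the right-hand side of (4.1).

For at least one $r\in\{1,2\}$ there is a constant $c$ with $\theta_r(l)=l+c$ for all integers $l\in[t-37,t+37]$. Near points of this type, $v=g(\cdot+\mathbf 1)+c$, that is, $f=u+c$.

Now let the item $(i,j)$ have value $t$ at $y$. If $i\ne i_0$, put $y'_{i_0}=t+600r$ and let $y_i'$ run through $[y_i-20,y_i+20]$. If $i=i_0$, let $y_i'$ run through $t+600r+[-20,20]$. In both cases $y'$ has type $r$ and $\|y'-y\|_1\le2420$.

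Along this segment the value of an item with first index $i$ runs through $[t-20,t+20]$, while $|u(y')-t|\le15$. By continuity, $i\in E(y')$ for some $y'$ on the segment. There $e_i\in\partial u(y')=\partial f(y')$. In view of (4.3), this proves (4.1). $\square$

**Proposition 4.3.** *Let $1\le p<\infty$. Suppose there are $M>0$ and linear operators $Q_n:X\to\ell_p^n$ with $\|Q_n\|\le1$ and $Q_n(MB_X)\supset B_{\ell_p^n}$ for all $n$. Then, for some $c>0$,*
$$\sigma_X(\varepsilon)\ge c\,\varepsilon^{\frac p{p+1}},\qquad0<\varepsilon\le1.$$

P r o o f. Put $L=7n^{1-1/p}$ and $D=(7n+2101)n^{1/p}$. Replace each function $F$ of Lemma 4.2 by
$$x\mapsto\frac{F(MD\,Q_nx)}{MDL}.$$
The new $v$ and $g$ are convex and $1$-Lipschitz. Since $Q_n$ is onto, the chain rule holds with equality ([4], Theorem 2.3.10). So (4.1) gives $\partial u\subset\partial_{2500/D}f$ on $X$.

Some $x\in B_X$ satisfies $MD\,Q_nx=(7n+2101)\mathbf 1$. Hence
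$$\sigma_X\Big(\frac{2500}{(7n+2101)n^{1/p}}\Big)\ge\frac{7n-200}{7Mn(7n+2101)}.$$
For large $n$, the argument on the left has order $n^{-(p+1)/p}$ and the right-hand side has order $1/n$. The result follows because $\sigma_X$ is nondecreasing. $\square$

Combining the upper and lower bounds gives the exact rates.

**Theorem 4.4.** *Let $X$ be an infinite-dimensional Banach space and $0<\varepsilon\le1$. With positive constants $c,C$ independent of $\varepsilon$, the following hold.*

a) $c\,\varepsilon^{2/3}\le\sigma_X(\varepsilon)\le6\,\varepsilon^{1/2}$.

b) *If $X=L_p(\mu)$, $1\le p<\infty$, and $r=\min\{p,2\}$, then*
$$c\,\varepsilon^{\frac r{r+1}}\le\sigma_X(\varepsilon)\le C\,\varepsilon^{\frac r{r+1}}.$$

*In particular, Hilbert space attains the lower order in* a), *and $\ell_1$ attains the upper one.*

P r o o f. The upper bound in a) is (2.3). By Dvoretzky's theorem [6], $X^*$ contains subspaces $E_n$ that are $2$-isomorphic to $\ell_2^n$. The canonical maps $X\to E_n^*$ are quotient maps, so Proposition 4.3 applies with $p=2$.

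In b), the upper bound is (2.3) for $p=1$. For $p>1$ it is Theorem 3.1, since $L_p(\mu)$ has modulus of smoothness of power type $r$. For $p\ge2$ the lower bound follows from a). For $p<2$ it follows from Proposition 4.3, because $L_p(\mu)$ contains $1$-complemented isometric copies of every $\ell_p^n$. $\square$
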